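# The Doubly Nonnegative Relaxation of the Minimum Cut Problem on Planar Graphs and Ball Packings: A Vanishing Threshold of Sharp Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum cut problem, **MC**, asks for a partition of a graph into sets of sizes $m_1,\dots,m_k$ with as few edges as possible between the first $k-1$ sets. A positive lower bound for **MC** certifies that there is no vertex separator with these sizes. We ask how large $m_k$ can be if the doubly nonnegative, **DNN**, relaxation is to give such a certificate.

We prove that on every planar graph the **DNN** bound is exactly zero once $m_k\ge C(k-2)$, where $C$ is an absolute constant. The number of vertices, the degrees and the other set sizes are arbitrary. More generally, let $m_1\ge\dots\ge m_{k-1}$. For subgraphs of intersection graphs of balls of ply at most $\kappa$ in $\mathbb R^d$, $d\ge2$, the bound is zero once $m_k\ge C(d,\kappa)\sum_{j=2}^{k-1}m_j^{1-2/d}$. On $d$-dimensional grids this threshold is sharp up to a constant factor for all size vectors, while a true separator needs order at least $\sum_{j=2}^{k-1}m_j^{1-1/d}$ vertices.

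**Key Words:** Doubly nonnegative relaxation, min-cut, vertex separator, planar graph, ball packing, integrality gap.

**AMS Subject Classification:** 05C10, 05C70, 52C26, 90C22, 90C27

## 1 Introduction

We determine, up to a constant factor, the largest separator size that the doubly nonnegative, **DNN**, relaxation of the min-cut problem, **MC**, can rule out on planar graphs and their higher dimensional analogues.

Let $G=(\mathcal V,\mathcal E)$ be a graph on $n$ vertices. Let $m=(m_1,\dots,m_k)$, $k\ge3$, be positive integers with sum $n$, ordered so that $m_1\ge\dots\ge m_{k-1}$. Among partitions of $\mathcal V$ with these sizes, $\operatorname{cut}(m)$ is the least number of edges joining two different sets among the first $k-1$. Thus $\operatorname{cut}(m)=0$ means that the $k$-th set can be chosen as a vertex separator.

Lower bounds for **MC** have been obtained from eigenvalues [3] and from semidefinite programming, **SDP** [11, 12]. Li, Pong, Sun and Wolkowicz [10] combine facial reduction, gangster constraints and nonnegativity in a **DNN** relaxation with value $p^*_{\mathbf{DNN}}$, and solve it by a splitting method. Their bound is often exact on random instances. However, on all eleven vertex separator instances in [10, Table 4.7], many of them meshes, the reported lower bound is $0$, although $\operatorname{cut}(m)>0$. This raises the question of whether the geometry of such graphs forces the relaxation itself to vanish.

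The closest earlier results are spectral. Spielman and Teng [15] prove that the Laplacian of a planar graph of maximum degree $\Delta$ satisfies $\lambda_2\le8\Delta/n$. Hence, for $k=3$ and $m_1=m_2$, the eigenvalue bound $\frac{m_1}{2}(\lambda_2-m_3\lambda_n/n)$ of [3] is nonpositive when $m_3\ge8$. Higher eigenvalues are treated in [5] for planar graphs and in [9] for sphere packings. Degree-free bounds for reweighted eigenvalues are given in [7, 14].

These results produce vectors that are *close* across edges. That does not decide our question. A zero of the **DNN** objective requires *exact* orthogonality across every edge, together with all the nonnegativity constraints and the exact set sizes.

### 1.1 Main Contributions

A family of closed Euclidean balls of positive radius has *ply* at most $\kappa$ if no point is interior to more than $\kappa$ of them. For $d\ge2$, let $\mathcal B(d,\kappa)$ be the class of graphs that admit such a family $(D_v)$ in $\mathbb R^d$ with $D_v\cap D_w\neq\emptyset$ for every edge $vw$. This class is closed under taking subgraphs. By Koebe's theorem [6], $\mathcal B(2,1)$ contains all planar graphs.

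Our main result, Theorem 4.1, is that for $G\in\mathcal B(d,\kappa)$,
$$
m_k\ \ge\ C(d,\kappa)\sum_{j=2}^{k-1}m_j^{1-2/d}\quad\Longrightarrow\quad p^*_{\mathbf{DNN}}=0. \tag{1.1}
$$
For planar graphs the condition reads $m_k\ge C(k-2)$. Theorem 4.3 gives a converse on grids, with a different constant. In particular, there are square grid instances with $k=3$ and bounded $m_3$ for which $p^*_{\mathbf{DNN}}=0$ and $\operatorname{cut}(m)=\Omega(\sqrt n)$.

We do not optimize the constants. They are too large to cover the particular instances in [10], so the result explains the phenomenon only asymptotically.

#### 1.1.1 Outline

In Section 2 we construct, at every scale, a **DNN** matrix that has small row sums and equals one on all edges. In Section 3 we turn such matrices into a feasible point of the relaxation. That step uses no geometry. The threshold and its sharpness are proved in Section 4, and Section 5 lists open questions.

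### 1.2 Preliminaries

We write $e$ for the all ones vector and $t_+=\max\{t,0\}$. The letter $C$ denotes constants that depend only on $d$ and $\kappa$ and may change from line to line.

The variable of the **DNN** relaxation [10, (2.61) and Theorem 2.11] is a matrix $Y\succeq0$, indexed by $0$ and the pairs $(v,i)\in\mathcal V\times\{1,\dots,k\}$. The constraints are:

- $Y_{00}=1$ and $0\le Y\le1$;
- the range of $Y$ lies in $\{(x_0,\operatorname{vec}X):Xe=x_0e,\ X^Te=x_0m\}$;
- the *gangster* entries vanish, namely $Y_{vi,vj}$ for $i\ne j$, and $Y_{vi,wi}$ for $v\ne w$ when $m_i=1$.

One minimizes $\sum_{vw\in\mathcal E}\sum_{i,j<k,\,i\ne j}Y_{vi,wj}$. We work with Gram vectors.

**Definition 1.1.** A *vector partition* of a graph into $k$ parts consists of a unit vector $u$ and vectors $a_{vi}$, for all vertices $v$ and $1\le i\le k$, with
$$
\sum_i a_{vi}=u,\qquad \langle a_{vi},a_{vj}\rangle=0\ \ (i\ne j),\qquad \langle a_{vi},a_{wj}\rangle\ge0 .
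$$
Part $i$ has *size* $m_i$ if $\sum_va_{vi}=m_iu$. The vector partition is *separating* if $\langle a_{vi},a_{wj}\rangle=0$ for all edges $vw$ and all distinct $i,j<k$. We write $c_v=a_{vk}$.

Note that $\|a_{vi}\|^2=\langle u,a_{vi}\rangle\le1$.

**Lemma 1.2.** *The feasible $Y$ are the Gram matrices of the vector partitions with sizes $m$. Hence $p^*_{\mathbf{DNN}}=0$ if, and only if, one of these is separating.*

*Proof.* The range condition says that $\sum_ia_{vi}=u$ and $\sum_va_{vi}=m_iu$. The bound $Y\le1$ is automatic. So are the gangster constraints for $m_i=1$, since $\sum_{w\ne v}\langle a_{vi},a_{wi}\rangle=(m_i-1)\langle u,a_{vi}\rangle$. The other constraints appear in Definition 1.1. Finally, the feasible set is compact and the objective is a sum of nonnegative terms. □

## 2 Kernels for ball graphs

**Definition 2.1.** Let $H$ be a graph with vertex set $U$, $|U|=N$. An *$(M,b)$-kernel* of $H$ is a matrix $K\succeq0$ indexed by $U$, with diagonal $K_{vv}=1+h_v\ge1$, such that:

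- **(K1)** $0\le K_{vw}\le1$ for $v\ne w$, and $K_{vw}=1$ for every edge $vw$;
- **(K2)** $\sum_wK_{vw}\le MK_{vv}$ for all $v$;
- **(K3)** $\sum_vh_v\le bN/M$;
- **(K4)** $\sum_{w\ne v}K_{vw}\min\{1,h_w\}\le bK_{vv}$ for all $v$.

A kernel imitates a division of $H$ into pieces with $M$ vertices and $b$ boundary vertices each. The excess $h_v$ plays the role of deleting $v$.

### 2.1 A metric adapted to a point set

We first rescale $\mathbb R^d$ so that unit balls hold $O(M)$ vertices. Conformal rescaling for such purposes goes back to Hersch [4] and Korevaar [8], and Lee [9] builds related multiscale metrics for sphere packings. We need the local estimate in Item 2 below, and so give a direct construction.

**Lemma 2.2.** *Let $z_1,\dots,z_N\in\mathbb R^d$ be distinct and let $2\le M\le N$. There is a continuous metric $\varrho$ on $\mathbb R^d$, of diameter greater than $1$ and with closed balls $B(x,r)$, such that the following hold for every $x$ and every finite family $\mathcal D$ of Euclidean balls of ply at most $\kappa$.*

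1. $\sum_{D\in\mathcal D}(\operatorname{diam}_\varrho D)^d\le CN/M$.
2. $\sum_{D\in\mathcal D,\,D\subseteq B(x,r)}(\operatorname{diam}_\varrho D)^d\le Cr^d$ *for $r\le20$.*
3. *$B(x,20)$ contains at most $CM$ of the points $z_i$.*

*Proof.* We may assume that the points lie in $[0,1)^d$. Go through its half-open dyadic subcubes from small to large. *Select* a cube if it contains at least $M$ points that lie in no previously selected cube, and select $[0,1)^d$ in any case. The *owner* of a point is the smallest selected cube containing it. A cube owns fewer than $2^dM$ points. Let $T$ be the set of corners of the selected cubes, so that $2\le|T|\le CN/M$.

For $a\in\mathbb R^d$ and $\ell>0$, put
$$
\varphi_{a,\ell}(y)=\Big(\ell+\frac{|y-a|^2}{\ell}\Big)^{1/2},\qquad
\sigma_{a,\ell}(y,y')=\frac{|y-y'|}{\varphi_{a,\ell}(y)\,\varphi_{a,\ell}(y')} .
$$
This is the chordal metric of a sphere of diameter $1$, pulled back by stereographic projection in the coordinate $(y-a)/\ell$. Euclidean balls correspond to spherical caps. Comparing volumes on the sphere, for $\sigma=\sigma_{a,\ell}$ we get
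$$
\sum(\operatorname{diam}_\sigma D)^d\le Cr^d, \tag{2.1}
$$
where the sum is over the $D\in\mathcal D$ inside a given $\sigma$-ball of radius $r$. Define
$$
\varrho=160\max_{a,b\in T,\ a\ne b}\sigma_{a,|a-b|}.
$$
Since $\sigma_{a,|a-b|}(a,b)=1/\sqrt2$, the diameter exceeds $1$.

*Item 1.* We use the well-separated pair decomposition [2]. It gives at most $C|T|$ pairs $\{P,P'\}$ of subsets of $T$, each set having diameter at most $\operatorname{dist}(P,P')/4$, such that any two distinct points of $T$ are split by one of these pairs.

Choosing representatives gives $C|T|$ ordered pairs $(a',b')$ such that each $(a,b)$ satisfies $|a-a'|,|b-b'|\le|a'-b'|/4$ for one of them. Then $\varphi_{a,|a-b|}$ and $\varphi_{a',|a'-b'|}$ agree up to an absolute factor. So $\varrho$ is at most a constant times the maximum of $C|T|$ chordal metrics. Now apply (2.1) with $r=1$ to each of them.

*Localization.* Let $a\in T$ be nearest to $x$ in the Euclidean metric. In the set $\{|a-b|:b\in T\}\cup\{\infty\}$, let $\ell_-$ be the largest element that is at most $|x-a|$, and let $\ell_+$ be the next one. We claim that every $y\in B(x,20)$ satisfies
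$$
|y-a|\le6|y-b|\quad(b\in T),\qquad \ell_-/2\le|y-a|\le2\ell_+ . \tag{2.2}
$$
Fix $b\ne a$, and let $\ell=|a-b|$ and $\sigma=\sigma_{a,\ell}$. Then $\sigma(x,y)\le1/8$, and
$$
\sigma(y,a)=\frac{|y-a|}{\varphi_{a,\ell}(y)\sqrt\ell},\qquad \sigma(y,b)=\frac{|y-b|}{\varphi_{a,\ell}(y)\sqrt{2\ell}} .
$$
The same formulas at $x$ give $\sigma(x,a)\le\sqrt2\,\sigma(x,b)$. The triangle inequality then gives $\sigma(x,b)\ge1/(2+\sqrt2)>1/4$. Hence $\sigma(y,b)\ge1/8\ge\sigma(y,a)/8$, which proves the first part of (2.2).

Also, $\sigma(y,a)=f(|y-a|/\ell)$ for the increasing function $f(t)=t/\sqrt{1+t^2}$. Both $f(1)-f(1/2)$ and $f(2)-f(1)$ exceed $1/8$. Taking $\ell=\ell_\pm$ proves the second part. The cases $\ell_-=0$ and $\ell_+=\infty$ need no proof.

*Item 2.* Let $o\ne o'$ be in $T$, and put $\ell=|o-o'|$ and $L=\max\{|a-o|,|a-o'|\}$. For $y\in B(x,20)$, (2.2) gives
$$
\ell/2\le L\le\ell+7|y-o|,\qquad |y-a|\le6|y-o|.
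$$
Thus $\varphi_{a,L}(y)\le C\varphi_{o,\ell}(y)$. Either $L\le\ell_-$ or $L\ge\ell_+$. In these two cases (2.2) gives, respectively,
$$
\varphi_{a,\ell_-}(y)^2\le\frac{5|y-a|^2}{\ell_-}\le5\varphi_{a,L}(y)^2,\qquad
\varphi_{a,\ell_+}(y)^2\le5\ell_+\le5\varphi_{a,L}(y)^2 .
$$
Therefore $\varrho\le C\max\{\sigma_{a,\ell_-},\sigma_{a,\ell_+}\}$ on $B(x,20)$, where a term with $\ell_\pm\in\{0,\infty\}$ is omitted. Both chordal metrics are at most $\varrho$, so (2.1) proves Item 2.

*Item 3.* It suffices to show that the points in $B(x,20)$ have at most $C$ owners. Let $y$ be such a point, and let its owner $Q$ have Euclidean diameter $s$. The corners of $Q$ are in $T$, so $|y-a|\le6s$. The largest distance $L$ from $a$ to a corner of $Q$ therefore lies in $[s/2,7s]$.

If $L\le\ell_-$, then $Q$ lies within distance $\ell_-$ of $a$, and $s\ge\ell_-/12$. There are at most $C$ such dyadic cubes.

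Otherwise $\ell_+\le L\le7s$. Cover $\{y:|y-a|\le2\ell_+\}$ by at most $C$ dyadic cubes with diameter in $(\ell_+/14,\ell_+/7]$. Then $Q$ is the smallest selected cube containing one of these, which again leaves at most $C$ choices. □

### 2.2 Weights and cutoffs

Let $H\in\mathcal B(d,\kappa)$ have vertex set $U$ and balls $D_v$, and let $2\le M\le N=|U|$. Choose distinct points $z_v\in D_v$ and take $\varrho$ from Lemma 2.2. For the rest of Section 2, distances and diameters refer to $\varrho$.

Let $\operatorname{dist}(v,w)$ be the distance between $D_v$ and $D_w$. Put $s_v=\operatorname{diam}D_v$ and $t_v=\min\{s_v,1\}$. Call $v$ *small* if $s_v<1$, and *large* otherwise.

Let $X\subset\mathbb R^d$ be a maximal set of points at pairwise distance at least $1$. By continuity, each $x\in X$ is the center of a Euclidean ball of diameter $1/3$, and these balls are disjoint. So Lemma 2.2 shows that $|X|\le CN/M$, and that each $B(y,10)$ contains at most $C$ points of $X$.

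For $x\in X$, let $U_x=\{v:D_v\cap B(x,5)\ne\emptyset\}$. The ball of a large $v\in U_x$ can be shrunk to a Euclidean ball of diameter $1$ inside $D_v\cap B(x,6)$. Lemma 2.2 thus gives
$$
U_x\text{ has at most }C\text{ large vertices},\qquad |U_x|\le CM. \tag{2.3}
$$

Let $\eta_v\ge1$ be the number of points of $X$ within distance $1$ of $D_v$. For small $v$ we have $\eta_v\le C$. Fix a total order $\prec$ on $U$ in which the small vertices come first, by nondecreasing $s_v$, followed by the large ones, by nondecreasing $\eta_v$.

For small $v$, let $\nu_v\ge1$ count the small $v'\succeq v$ with $\operatorname{dist}(v,v')\le3s_{v'}$. Define
$$
\gamma_v=\begin{cases}\nu_v^{-2},&v\text{ small},\\ \eta_v^{-1},&v\text{ large},\end{cases}
\qquad
\chi_v(w)=\begin{cases}\big(1-\operatorname{dist}(v,w)/t_v\big)_+,&w\prec v,\\0,&\text{otherwise}.\end{cases}
$$
We say that $v$ *covers* $w$ if $\chi_v(w)>0$.

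**Lemma 2.3.** *The following hold.*

1. *Each $w$ is covered by at most $C\eta_w$ large vertices, and $\sum_{v\text{ covers }w}\gamma_v\le C$.*
2. *For $x\in X$, we have $\sum_{w\in U_x\text{ small}}s_w^2\nu_w^2\le CM^{1-2/d}$.*

*Proof. Item 1.* If $v$ covers $w$, then $v\in U_x$ for one of the $\eta_w$ points $x\in X$ within distance $1$ of $D_w$. So (2.3) gives the first claim. The large vertices then contribute at most $C$ to the sum. Indeed, either $w$ is small and $\eta_w\le C$, or $w$ is large and each term is at most $1/\eta_w$.

If two small vertices $v\preceq v'$ cover $w$, then $\operatorname{dist}(v,v')\le s_v+s_w+s_{v'}\le3s_{v'}$. So the $l$-th largest small vertex covering $w$ has $\nu_v\ge l$. The small vertices therefore contribute at most $\sum_ll^{-2}$.

*Item 2.* The number $\nu_w^d$ is at most $d!$ times the number of chains $w=v_0\preceq v_1\preceq\dots\preceq v_d$ of small vertices with $\operatorname{dist}(w,v_i)\le3s_{v_i}$. In such a chain $\operatorname{dist}(v_i,v_{i+1})\le7s_{v_{i+1}}$. Hence
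$$
D_{v_i}\subseteq B(z_{v_{i+1}},9s_{v_{i+1}}),\qquad D_{v_d}\subseteq B(x,10).
$$
Sum $s_{v_0}^d$ over $v_0,v_1,\dots,v_d$ in this order, using Item 2 of Lemma 2.2 at each step. This yields $\sum_{w\in U_x\text{ small}}s_w^d\nu_w^d\le C$. Hölder's inequality and (2.3) finish the proof. □

### 2.3 Exact equality on the edges

Let $\Psi(y)\in\mathbb R^X$ be the normalization of the vector $\big((2-\varrho(x,y))_+\big)_{x\in X}$. Before normalization this vector has norm at least $1$ and at most $C$ nonzero entries. So $\Psi$ is Lipschitz with a constant $L_0\le C$. Moreover, $\Psi(y)\perp\Psi(y')$ if $\varrho(y,y')\ge4$.

The Gram matrix of the $\Psi(z_v)$ need not equal one on edges. We repair each edge using a new coordinate attached to its later endpoint. These coordinates change the errors that are to be repaired, so we look for a fixed point.

**Lemma 2.4.** *There is a constant $\Lambda=\Lambda(d,\kappa)\ge1$ such that, with $h_v=\Lambda t_v^2/\gamma_v$, there exist nonnegative unit vectors*
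$$
\Phi_w=\Big(\sqrt{1-\|g(w)\|^2}\ \Psi(z_w),\ g(w)\Big)\in\mathbb R^X\times\mathbb R^U \tag{2.4}
$$
*whose Gram matrix $Z$ satisfies*
$$
g_v(w)=\chi_v(w)(1-Z_{vw})/\sqrt{h_v}\qquad(v,w\in U). \tag{2.5}
$$

*Proof.* Put $L=(L_0+2)^2$ and $\Delta_{vw}=\varrho(z_v,z_w)+t_v+t_w$. Let $\mathcal Z$ be the set of **DNN** matrices $Z$ with unit diagonal and $1-Z_{vw}\le L\Delta_{vw}^2$ for all $v,w$. It is compact and convex, and it contains $ee^T$.

Given $Z\in\mathcal Z$, define $g$ by (2.5) and let $Z'$ be the Gram matrix of (2.4). By Brouwer's theorem, it suffices to show that this continuous map is well defined and takes $\mathcal Z$ into itself.

If $v$ covers $w$, then
$$
1-Z_{vw}\le25Lt_v^2. \tag{2.6}
$$
For large $v$ this is trivial, and for small $v$ we have $\Delta_{vw}\le5t_v$. We next claim that, with $\Delta=\Delta_{ww'}$,
$$
\sqrt{h_v}\,|g_v(w)-g_v(w')|\le36Lt_v\Delta. \tag{2.7}
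$$
We may assume that $v$ covers $w$. If $t_v\le\Delta$, then (2.7) follows from (2.6).

Suppose that $t_v>\Delta$. Then $w$ and $w'$ are small and precede $v$, so $|\chi_v(w)-\chi_v(w')|\le\Delta/t_v$. Let $(y_v)$ be Gram vectors of $Z$. We have $\|y_w-y_{w'}\|\le\sqrt{2L}\,\Delta$ and $\|y_v-y_w\|\le\sqrt{50L}\,t_v$. Therefore
$$
|Z_{vw}-Z_{vw'}|\le\|y_w-y_{w'}\|\big(\|y_v-y_w\|+\tfrac12\|y_w-y_{w'}\|\big)\le11Lt_v\Delta .
$$
Together with (2.6), this proves (2.7).

Since $t_v^2/h_v=\gamma_v/\Lambda$, Item 1 of Lemma 2.3 now gives
$$
\|g(w)\|^2\le CL^2/\Lambda,\qquad\|g(w)-g(w')\|^2\le CL^2\Delta^2/\Lambda .
$$
Choose $\Lambda$ so that these bounds are at most $1/4$ and $\Delta^2$. Then (2.4) defines nonnegative unit vectors, and
$$
\|\Phi_w-\Phi_{w'}\|\le L_0\Delta+2\|g(w)-g(w')\|\le\sqrt L\,\Delta.
$$
Thus $Z'\in\mathcal Z$. □

**Theorem 2.5.** *There is $C_1=C_1(d,\kappa)\ge1$ such that every $H\in\mathcal B(d,\kappa)$ with $N$ vertices has an $(M,C_1M^{1-2/d})$-kernel for each real $M\in[C_1,N]$.*

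*Proof.* Let $K$ be the Gram matrix of the vectors $\Phi_v+\sqrt{h_v}\,e_v$, where $e_v$ is the unit coordinate vector of $v$ in $\mathbb R^U$. Since $g_v(v)=0$, we have $K_{vv}=1+h_v$. For $w\prec v$, (2.5) gives
$$
K_{vw}=Z_{vw}+\chi_v(w)(1-Z_{vw}).
$$
On an edge $\chi_v(w)=1$, so (K1) holds.

Each small vertex lies in some $U_x$, and $\sum_{v\text{ large}}\eta_v\le C|X|$ by (2.3). Hence Lemma 2.3 gives
$$
\sum_vh_v\le C(N/M)M^{1-2/d}.
$$

Now take weights $\mu_w\ge0$, and let $\mu_*=\max_{x\in X}\sum_{w\in U_x}\mu_w$. For every $v$, the vertices $w$ with $\operatorname{dist}(v,w)\le4$ have total weight at most $\eta_v\mu_*$.

If $\operatorname{dist}(v,w)>4$, then $\Psi(z_v)\perp\Psi(z_w)$, neither vertex covers the other, and no small vertex covers both. In this case $K_{vw}\le\sum_{v'}1/\eta_{v'}$, summed over the large $v'$ that cover both $v$ and $w$. At most $C\eta_v$ large vertices $v'$ cover $v$, and each of them covers weight at most $\eta_{v'}\mu_*$. Since $\eta_v\le CK_{vv}$, we conclude that
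$$
\sum_{w\ne v}K_{vw}\mu_w\le C\mu_*K_{vv}.
$$

For $\mu_w=1$ we have $\mu_*\le CM$. For $\mu_w=\min\{1,h_w\}$ we have $\mu_*\le CM^{1-2/d}$, by (2.3) and Lemma 2.3. Thus $K$ is a $(C'M,C''M^{1-2/d})$-kernel for constants $C',C''\ge1$. Running the construction with $M/C'$ in place of $M$ proves the theorem. □

## 3 From kernels to feasible points

### 3.1 Centering a kernel

The size constraints require vectors with zero weighted sum. Subtracting the mean would destroy (K1). Instead we use a diagonal scaling, in the manner of Sinkhorn [13].

**Lemma 3.1.** *Let $K$ be an $(M,b)$-kernel with $b\le M$, and put $\delta=48M/N$. Let $\pi\in[0,1]^U$ have sum $\Pi\ge N/2$ and support $U'$, and suppose that $\delta K_{vv}\le6$ on $U'$. Then there is $\widehat K\succeq0$, indexed by $U'$, such that $\widehat K\pi=0$, $\widehat K_{vw}=1$ on edges, $1\le\widehat K_{vv}\le1+4h_v$, and for $v\ne w$,*
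$$
\max\{-3,\,-\tfrac\delta2(1+h_v+h_w)\}\le\widehat K_{vw}\le\min\{1,\,K_{vw}+\tfrac\delta2\}. \tag{3.1}
$$

*Proof.* For $\xi\in[1,2]^{U'}$, (K2) gives
$$
0\le\rho_v(\xi):=\frac{\sum_wK_{vw}\pi_w\xi_w}{\sum_w\pi_w\xi_w}\le\frac{\delta K_{vv}}{12}\le\frac12 .
$$
By Brouwer's theorem, some $\xi$ satisfies $\xi_v=1/(1-\rho_v(\xi))$ for all $v$. In particular $\xi_v-1\le\delta K_{vv}/6$. Put
$$
\theta=\frac{\Pi}{\sum_w\pi_w\xi_w}\le1,\qquad W_{vw}=\theta\xi_v\xi_w(1-K_{vw}),\qquad\widehat K=ee^T-W .
$$
The fixed point equation says that $W\pi=\Pi e$. So $\widehat K\pi=0$.

The matrix $W$ has at most one positive eigenvalue, and $\pi^TW\pi>0$. Hence $W$ is negative semidefinite on $(W\pi)^\perp=e^\perp$. Since $\pi$ and $e^\perp$ span the whole space, $\widehat K\succeq0$.

The claims about edges and the diagonal are immediate, as is $-3\le\widehat K_{vw}\le1$. For $v\ne w$ we also have
$$
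-\widehat K_{vw}\le\xi_v\xi_w-1\le\tfrac32(\xi_v+\xi_w-2)\le\tfrac\delta4(2+h_v+h_w).
$$
Finally, $\widehat K_{vw}\le K_{vw}+1-\theta$, and (K3) gives
$$
1-\theta\le\theta^{-1}-1\le\tfrac\delta6(1+2b/M)\le\tfrac\delta2 .\qquad\square
$$

### 3.2 Correcting the sizes

The next lemma uses a few isolated vertices to fill each part to its exact size.

**Lemma 3.2.** *Let $u,(a_{vi})$ be a separating vector partition of $H$ into $q+1$ parts, and let $R\ge2$ be an integer. Put*
$$
r_j=m_ju-\sum_va_{vj}\quad(j\le q),\qquad r_{q+1}=Ru-\sum_{j\le q}r_j .
$$
*Suppose that $\langle r_j,u\rangle\ge1$, $\langle r_j,a_{wi}\rangle\ge0$ and $\langle r_i,r_j\rangle\ge0$ for all $w$ and all $i,j\le q+1$. Then $H$ together with $R$ new isolated vertices has a separating vector partition whose first $q$ sizes are $m_1,\dots,m_q$.*

*Proof.* The matrix
$$
F=\frac1R\operatorname{Diag}(\langle u,r_i\rangle)-\frac1{R^2}(\langle r_i,r_j\rangle)
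$$
has nonpositive off-diagonal entries and zero row sums. So it is the Gram matrix of vectors $y_i$ with sum zero. Let $\phi_1,\dots,\phi_R$ be unit vectors with pairwise inner products $-1/(R-1)$; they also sum to zero. For the $t$-th new vertex put
$$
a_{ti}=r_i/R+\phi_t\otimes y_i,
$$
where the second term lies in a new orthogonal space.

Then $\sum_ia_{ti}=u$, $\sum_ta_{ti}=r_i$, and $\langle a_{ti},a_{tj}\rangle=0$ for $i\ne j$. Inner products with the old vectors are nonnegative by assumption. For $t\ne t'$, the number $R(R-1)\langle a_{ti},a_{t'j}\rangle$ equals $\langle r_i,r_j\rangle$ if $i\ne j$, and $\|r_i\|^2-\langle u,r_i\rangle$ if $i=j$. The latter is nonnegative because $\langle u,r_i\rangle\ge1$. □

### 3.3 Parts of arbitrary sizes

We separate each pair of parts by a kernel at the scale of the smaller part.

**Theorem 3.3.** *There is an absolute constant $C_0$ with the following property. Let $H$ have $N=n_1+\dots+n_q$ vertices, where $q\ge2$ and $n_1\ge\dots\ge n_q$. For $2\le j\le q$, suppose that $H$ has an $(n_j/48,b_j)$-kernel, where*
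$$
1\le b_j\le n_j/768,\qquad b_2/n_2\le\dots\le b_q/n_q .
$$
*Put $b_1=0$ and $S=\sum_jb_j$. Let $m_1,\dots,m_q$ and $R$ be integers with*
$$
m_j\ge n_j+384b_j+1,\qquad R\ge\sum_j(m_j-n_j)+C_0S.
$$
*Then $H$ together with $R$ isolated vertices has a separating vector partition into $q+1$ parts whose first $q$ sizes are $m_1,\dots,m_q$.*

*Proof.* We construct a separating vector partition of $H$ and verify the hypotheses of Lemma 3.2. In this proof $C$ is absolute, and $i,j$ range over $1,\dots,q$.

*Step 1: Weights.* Let $K^j$ be the given kernels, with $K^j_{vv}=1+h_v^j$, and set $h^1=0$. Put $\delta_j=n_j/N$ and $\delta_{<i}=\sum_{j<i}\delta_j$. Define
$$
\tau_v=4\sum_j\delta_jh_v^j,\qquad\varepsilon_{vi}=4\sum_{j\ne i}\delta_jh_v^{\max\{i,j\}},\qquad\pi_v=(1-2\tau_v)_+ .
$$
These definitions and (K3) give
$$
\delta_j\sum_vh_v^j\le48b_j,\qquad\sum_v\tau_v\le192S, \tag{3.2}
$$
$$
4\delta_{<i}h_v^i\le\varepsilon_{vi}\le4h_v^i+\tau_v,\qquad\sum_i\delta_i\varepsilon_{vi}\le2\tau_v. \tag{3.3}
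$$
In particular, $\Pi:=\sum_v\pi_v\ge N-384S\ge N/2$.

A vertex with $\pi_v=0$ is placed in the last part, by setting $c_v=u$ and $a_{vi}=0$. From now on $v,w$ range over the support $U'$ of $\pi$. There $\delta_jK^j_{vv}\le2$. So Lemma 3.1, with $\delta=\delta_j$, gives matrices $\widehat K^j$ for $j\ge2$.

*Step 2: Preliminary vectors.* For each pair $i<j$, take Gram vectors $x_v^{ij}$ of $\widehat K^j$. Different pairs use orthogonal spaces, all orthogonal to $u$. Put $x_v^{ji}=-x_v^{ij}$ and
$$
\alpha_{vi}=\delta_iu+\sum_{j\ne i}\sqrt{\delta_i\delta_j}\,x_v^{ij}.
$$
Then $\sum_i\alpha_{vi}=u$ and $\sum_v\pi_v\alpha_{vi}=\delta_i\Pi u$. For $v\ne w$ and $i\ne j$, (3.1) gives
$$
\langle\alpha_{vi},\alpha_{wj}\rangle=\delta_i\delta_j\big(1-\widehat K_{vw}^{\max\{i,j\}}\big)\in[0,4\delta_i\delta_j], \tag{3.4}
$$
and this is zero on edges. Since $\delta_{\max\{i,j\}}\le\delta_i$, it also gives
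$$
\langle\alpha_{vi},\alpha_{wi}\rangle=\delta_i^2+\delta_i\sum_{j\ne i}\delta_j\widehat K_{vw}^{\max\{i,j\}}\ge\tfrac12\delta_i^2(1-\varepsilon_{vi}-\varepsilon_{wi}). \tag{3.5}
$$
At a single vertex, the Gram matrix $\Gamma^v=(\langle\alpha_{vi},\alpha_{vj}\rangle)$ satisfies
$$
\Gamma^v_{ij}\le0\quad(i\ne j),\qquad\Gamma^v_{ii}-\delta_i=\sum_{j\ne i}|\Gamma^v_{ij}|\le\delta_i\varepsilon_{vi}. \tag{3.6}
$$

*Step 3: The gangster constraints.* Put
$$
\lambda_{vi}=\pi_v(1-2\varepsilon_{vi})_+,\qquad\omega_{vi}=\pi_v-\lambda_{vi}\le\min\{1,2\varepsilon_{vi}\}.
$$
By (3.6) and diagonal dominance, $\Gamma^v\preceq\operatorname{Diag}(\delta_i(1+2\varepsilon_{vi}))$. Since $\lambda_{vi}(1+2\varepsilon_{vi})\le1$, it follows that
$$
\operatorname{Diag}(\lambda_{vi}\delta_i)-(\lambda_{vi}\lambda_{vj}\Gamma^v_{ij})\succeq0 .
$$
Let $\zeta_{vi}$ be Gram vectors of this matrix, in a new orthogonal space for each $v$. Define
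$$
a_{vi}=\lambda_{vi}\alpha_{vi}+\zeta_{vi},\qquad
c_v=u-\sum_ia_{vi}=2\tau_vu+\sum_i(\omega_{vi}\alpha_{vi}-\zeta_{vi}). \tag{3.7}
$$
The vectors $a_{v1},\dots,a_{vq}$ are orthogonal, and $\|a_{vi}\|^2=\langle u,a_{vi}\rangle=\lambda_{vi}\delta_i$. So they are also orthogonal to $c_v$. By (3.3),
$$
2\tau_v\le\langle u,c_v\rangle\le6\tau_v. \tag{3.8}
$$

*Step 4: Nonnegativity.* Put $\beta_{vi}=\omega_{vi}\alpha_{vi}+\delta_i\varepsilon_{vi}u$ and $f_{vi}=\beta_{vi}-\zeta_{vi}$. We claim that, for $v\ne w$, each of $u,\lambda_{vi}\alpha_{vi},\beta_{vi}$ has nonnegative inner product with each of $u,\lambda_{wj}\alpha_{wj},\beta_{wj}$.

By (3.4), only the case $i=j$ needs checking. We use (3.5), and the fact that $\lambda_{wi}>0$ implies $\varepsilon_{wi}<1/2$.

- If $\lambda_{vi},\lambda_{wi}>0$, then $\langle\alpha_{vi},\alpha_{wi}\rangle\ge0$.
- If $\lambda_{wi}>0$, then $\langle\beta_{vi},\alpha_{wi}\rangle\ge-\frac12\delta_i^2\varepsilon_{vi}+\delta_i^2\varepsilon_{vi}\ge0$.
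- In all cases,
$$
\delta_i^{-2}\langle\beta_{vi},\beta_{wi}\rangle\ge-\tfrac12\omega_{vi}\omega_{wi}(\varepsilon_{vi}+\varepsilon_{wi})+\omega_{wi}\varepsilon_{vi}+\omega_{vi}\varepsilon_{wi}\ge0.
$$

This proves the claim. Moreover, $c_v=(2\tau_v-\sum_i\delta_i\varepsilon_{vi})u+\sum_if_{vi}$, and the coefficient of $u$ is nonnegative by (3.3). Therefore
$$
\langle y,y'\rangle\ge0\quad\text{for }y\in\{u,a_{vi},f_{vi},c_v\},\ y'\in\{u,a_{wj},f_{wj},c_w\},\ v\ne w. \tag{3.9}
$$
So (3.7) defines a vector partition of $H$. It is separating by (3.4).

*Step 5: The vectors $r_1,\dots,r_q$.* Put $T_j=\delta_j\sum_v\varepsilon_{vj}$. By (3.2) and (3.3), $T_j\le192b_j+\delta_j\sum_v\tau_v$. Also $\Pi\le N-2\sum_v\tau_v$. Hence
$$
m_j-\delta_j\Pi\ge1+2T_j. \tag{3.10}
$$
Since $a_{vj}+f_{vj}=\pi_v\alpha_{vj}+\delta_j\varepsilon_{vj}u$, we can write
$$
r_j=o_ju+\sum_vf_{vj},\qquad o_j:=m_j-\delta_j\Pi-T_j\ge1+T_j .
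$$
In view of (3.9), only inner products at a single vertex remain to be estimated. We have $\langle\alpha_{vj},c_v\rangle=\delta_j-\sum_i\lambda_{vi}\Gamma^v_{ij}$, so (3.6) gives
$$
0\le\langle\alpha_{vj},c_v\rangle\le\delta_j(2\tau_v+3\varepsilon_{vj}). \tag{3.11}
$$
It follows that $\langle f_{vj},c_v\rangle\ge0$. Again by (3.6),
$$
\langle f_{vj},a_{vi}\rangle\ge\pi_v\lambda_{vi}\Gamma^v_{ij}-\langle a_{vj},a_{vi}\rangle\ge-\lambda_{vi}\delta_i,
$$
and for $i\ne j$,
$$
\langle f_{vi},f_{vj}\rangle\ge(\omega_{vi}\omega_{vj}-\lambda_{vi}\lambda_{vj})\Gamma^v_{ij}\ge-\delta_i\varepsilon_{vi}.
$$
Consequently $\langle r_j,u\rangle\ge1$, $\langle r_j,c_w\rangle\ge0$, and
$$
\langle r_j,a_{wi}\rangle\ge(o_j-1)\lambda_{wi}\delta_i\ge0 .
$$
For $i\ne j$ we get $\langle r_i,r_j\rangle\ge o_io_j-T_i\ge0$.

*Step 6: The vector $r_{q+1}$.* Let $c=\sum_vc_v$. Then
$$
r_{q+1}=\Big(R-\sum_jm_j+|U'|\Big)u-c .
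$$
Since $|U'|\ge\Pi$, the coefficient of $u$ is at least $(C_0-384)S$. It therefore suffices to prove that
$$
\langle c,y\rangle\le CS\langle u,y\rangle\qquad\text{for }y\in\{u,a_{wi},c_w,r_j\}, \tag{3.12}
$$
and then to take $C_0$ large. The case $y=u$ follows from (3.2) and (3.8). For the other cases we first show that
$$
\sum_{v\ne w}\langle c_v,\alpha_{wi}\rangle\le CS\delta_i(1+\varepsilon_{wi}). \tag{3.13}
$$

By (3.1) and the identity in (3.5),
$$
\langle\alpha_{vi},\alpha_{wi}\rangle\le\delta_i\min\{1,\ 2(1-\delta_{<i})+\delta_{<i}K^i_{vw}\},
$$
where the last term is absent for $i=1$. By (3.3), $\omega_{vi}\le2\tau_v+8\min\{1,h_v^i\}$. Combining these bounds with (3.3), (3.4) and (3.7), we obtain
$$
\delta_i^{-1}\langle c_v,\alpha_{wi}\rangle\le20\tau_v+16(1-\delta_{<i})h_v^i+8\delta_{<i}K^i_{vw}\min\{1,h_v^i\}.
$$
Sum over $v\ne w$. The first term contributes at most $CS$. The other two vanish if $i=1$. For $i\ge2$, the monotonicity of $b_j/n_j$ gives
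$$
(1-\delta_{<i})\sum_vh_v^i\le48\sum_{j\ge i}n_jb_i/n_i\le48S.
$$
By (K4) and (3.3), the third term contributes at most $8b_i\delta_{<i}(1+h_w^i)\le8S(1+\varepsilon_{wi})$. This proves (3.13).

We now verify (3.12), using $\omega_{wi}(1+\varepsilon_{wi})\le3\varepsilon_{wi}$.

- Since $c_w\perp a_{wi}$, we have $\langle c,a_{wi}\rangle\le CS\lambda_{wi}\delta_i(1+\varepsilon_{wi})\le2CS\langle u,a_{wi}\rangle$.
- By (3.7), $\langle c,c_w\rangle\le\langle u,c_w\rangle+CS\tau_w+CS\sum_i\delta_i\varepsilon_{wi}$. This is at most $CS\langle u,c_w\rangle$ by (3.3) and (3.8).
- Write $r_j=(m_j-\delta_j\Pi)u+\sum_w(\pi_w\alpha_{wj}-a_{wj})$. Then
$$
\langle c,r_j\rangle=(m_j-\delta_j\Pi)\langle c,u\rangle+\sum_w\Big(\omega_{wj}\sum_{v\ne w}\langle c_v,\alpha_{wj}\rangle+\pi_w\langle c_w,\alpha_{wj}\rangle\Big).
$$
By (3.11) and (3.13), this is at most $CS(m_j-\delta_j\Pi+T_j+1)$. Now use (3.10) and $\langle u,r_j\rangle\ge m_j-\delta_j\Pi$.

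All the hypotheses of Lemma 3.2 hold, and the theorem follows. □

## 4 The vanishing threshold

### 4.1 Ball graphs and planar graphs

**Theorem 4.1.** *For $d\ge2$ and $\kappa\ge1$ there is a constant $C(d,\kappa)$ with the following property. Let $G\in\mathcal B(d,\kappa)$, $k\ge3$ and $m_1\ge\dots\ge m_{k-1}$. If*
$$
m_k\ge C(d,\kappa)\sum_{j=2}^{k-1}m_j^{1-2/d},
$$
*then $p^*_{\mathbf{DNN}}=0$.*

*Proof.* Put $p=1-2/d$ and $F(x)=x-384C_1x^p-1$, with $C_1$ from Theorem 2.5. Choose $M_0=M_0(d,\kappa)$ so that $F$ is increasing and at least $x/2+1$ for $x\ge M_0$, and so that $C_1x^p\le x/768$ for $x\ge M_0/2$. Let $q<k$ be the largest index with $m_q\ge M_0$, or let $q=1$ if there is none.

If $q\ge2$, set
$$
n_1=m_1-1,\qquad n_j=\lfloor F(m_j)\rfloor,\quad b_j=C_1n_j^p\quad(2\le j\le q),\qquad N=\sum_{j\le q}n_j .
$$
These numbers satisfy the numerical hypotheses of Theorem 3.3. Let $R$ be the least integer allowed there. If $q=1$, set $N=m_1$ and $R=0$. In both cases,
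$$
T:=R+\sum_{q<j<k}m_j\le C\sum_{j=2}^{k-1}m_j^p .
$$

In a family of ply at most $\kappa$, a smallest ball meets at most $3^d\kappa$ balls, including itself. Indeed, if its radius is $r$, each of these balls contains a ball of radius $r$ inside the concentric ball of radius $3r$.

Repeat the following $T$ times: choose a remaining vertex with a smallest ball, and remove it together with its neighbors. For $C(d,\kappa)$ large we have $m_k\ge3^d\kappa T$, so at least $N$ vertices survive. Let $H$ be induced by $N$ of them. The $T$ chosen vertices are pairwise nonadjacent and have no neighbors in $H$.

If $q\ge2$, then $C_1\le n_j/48\le N$ for $2\le j\le q$. Theorems 2.5 and 3.3 give a separating vector partition of $H$ and $R$ of the chosen vertices, with first sizes $m_1,\dots,m_q$. We relabel its last part as part $k$. If $q=1$, we put $a_{v1}=u$ on $H$.

For $q<j<k$, put $a_{vj}=u$ on $m_j$ of the unused chosen vertices. Put $a_{vk}=u$ on all other vertices of $G$. All vectors not yet specified are zero. The result is a separating vector partition of $G$ with sizes $m$, and Lemma 1.2 applies. □

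**Corollary 4.2.** *There is an absolute constant $C$ such that $p^*_{\mathbf{DNN}}=0$ for every planar graph and every size vector with $k\ge3$ and $m_k\ge C(k-2)$.*

*Proof.* Every planar graph is the contact graph of discs with disjoint interiors [6]. Apply Theorem 4.1 with $d=2$ and $\kappa=1$. □

Under these hypotheses, every bound dominated by $p^*_{\mathbf{DNN}}$ is nonpositive. This includes the **SDP** bound [10, (2.49)], and the dual bound of [10, Theorem 3.2] at every iterate of the splitting method.

### 4.2 Sharpness on grids

The grid graph on $\{1,\dots,\ell\}^d$ belongs to $\mathcal B(d,1)$, using balls of radius $1/2$. The following proof adapts the standard derivation of a Nash inequality from local Poincaré inequalities.

**Theorem 4.3.** *Let $G$ be the grid on $\{1,\dots,\ell\}^d$, $d\ge2$, and let $m_1\ge\dots\ge m_{k-1}$. Then*
$$
p^*_{\mathbf{DNN}}\ge\frac1{32}\sum_{j=2}^{k-1}m_j^{1-2/d}-d\,m_k,\qquad
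\operatorname{cut}(m)\ge\frac12\sum_{j=2}^{k-1}m_j^{1-1/d}-d\,m_k .
$$

*Proof.* Take a vector partition with sizes $m$ and objective value $z$. Let $Y_j=(\langle a_{vj},a_{wj}\rangle)$, and let $L$ be the Laplacian of $G$. For every edge $vw$,
$$
\sum_{j<k}\|a_{vj}-a_{wj}\|^2=\|c_v-c_w\|^2+2\sum_{i,j<k,\ i\ne j}\langle a_{vi},a_{wj}\rangle .
$$
We have $\langle c_v,c_w\rangle\ge0$ and $\sum_v\|c_v\|^2=m_k$, and all degrees are at most $2d$. Summing over the edges gives
$$
\sum_{j<k}\langle L,Y_j\rangle\le2d\,m_k+2z. \tag{4.1}
$$

Fix $2\le j<k$. Then $2m_j\le\ell^d$, so $t=\lceil(2m_j)^{1/d}\rceil\le\ell$. Partition the grid into boxes with side lengths between $t$ and $2t$, and let $P$ be the matrix that averages over each box. The smallest positive Laplacian eigenvalue of a box is at least $4\sin^2(\pi/(4t))\ge t^{-2}$. Hence $I-P\preceq t^2L$.

Since $Y_j\ge0$ and $e^TY_je=m_j^2$, we have $\langle P,Y_j\rangle\le m_j^2/t^d\le m_j/2$. Also $\operatorname{trace}Y_j=m_j$ and $t^2\le8m_j^{2/d}$. Therefore
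$$
\langle L,Y_j\rangle\ge\frac{m_j}{2t^2}\ge\frac1{16}m_j^{1-2/d}.
$$
With (4.1), this proves the first inequality.

For a true partition, $\langle L,Y_j\rangle$ counts the edges leaving the $j$-th set. By [1], a set of $s\le\ell^d/2$ grid vertices has at least
$$
\min_{1\le r\le d}r\,s^{1-1/r}\ell^{d/r-1}\ge s^{1-1/d}
$$
such edges. So (4.1) also proves the second inequality. □

Thus, on grids, $p^*_{\mathbf{DNN}}>0$ whenever $m_k<\frac1{32d}\sum_{j=2}^{k-1}m_j^{1-2/d}$, and only the constant in Theorem 4.1 can be improved.

For example, fix $d$ and take $k=3$ and $|m_1-m_2|\le1$. The relaxation rules out separators up to order $n^{1-2/d}$ and no further, whereas every true separator has order at least $n^{1-1/d}$. For $d=2$ these orders are $1$ and $n^{1/2}$. For $d=3$ they are $n^{1/3}$ and $n^{2/3}$.

## 5 Conclusion

We have shown that the **DNN** bound for **MC** vanishes on planar graphs once the separator has a sufficiently large constant number of vertices per part. For ball graphs of bounded ply in a fixed dimension, we found the worst-case order of the threshold for all size vectors. Above this threshold, solving the relaxation more accurately cannot give a positive bound. A stronger model is needed, and our construction makes no claim about models with additional cutting planes such as those in [12].

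Two questions remain open. The first is the best constant in Corollary 4.2, already for $k=3$ and $m_1=m_2$. The second is whether the corollary extends to every proper minor-closed class. Since Theorem 3.3 uses no geometry, it would suffice to construct $(M,O(1))$-kernels for such a class.
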